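# Randomizing the Regularization Coefficient Stabilizes Sobolev-Penalized Fitted Q-Iteration under One-Step Coverage

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Regularized fitted Q-iteration is known to converge at the rate of non-parametric regression when the Bellman operator maps its iterates to smooth functions. For Sobolev penalties of integer order $m>d/2$, we show that this condition can be dropped if the regularization coefficient is drawn at random in every iteration. The states lie in a $d$-dimensional cube or torus, actions are finite and rewards are bounded. We assume that the sampled state-action pairs have a density bounded above and below, that the sampled next states have a bounded density, and that $Q^*$ is $\beta$-Hölder with $\beta\le m$. With one reused batch of $n$ transitions, the value error and the policy loss are then $O(n^{-\beta/(2\beta+d)})$, which is minimax optimal for the value error.

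The usual ways of setting the coefficient do not have this property. Let $m\ge2$, let the discount factor be at least $0.95$, and let the coefficients lie in a polynomial range around the optimal one. For each large $n$ we construct one-dimensional problems, satisfying the same assumptions, on which the value error blows up under a fixed coefficient, a prescribed schedule, or hold-out validation in each iteration. Our range of random coefficients has an endpoint ratio that is independent of $n$ but doubly exponential in the horizon. In the same one-dimensional setting, every selection rule needs a doubly exponential ratio.

## I. INTRODUCTION

In supervised learning, penalized least-squares reduces the choice of a model to the choice of one number, and its error depends only on the regularity of the function being learned. Farahmand, Ghavamzadeh, Szepesvári and Mannor [1] set out to bring these benefits to control by using kernel ridge regression inside fitted Q-iteration [2]. They analyzed a fixed regularization coefficient and suggested tuning it by cross-validation in each iteration.

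Their regression bound involves the norms $\|TQ_k\|_{\mathcal H}$ of the Bellman images of the *computed* iterates. Their final bound is stated with the norms $\|T^kQ_0\|_{\mathcal H}$ of the *exact* value iterates, which are a property of the problem alone. We will see that the second quantity does not control the first. This leaves a basic question open: can this algorithm learn $Q^*$ at the regression rate merely because $Q^*$ is smooth, and how should its coefficient be chosen?

Other analyses of fitted value iteration assume some form of Bellman completeness, meaning that $T$ preserves the function class or creates smoothness [3]–[5]. Without it, least-squares iterations can diverge [6], [7], and ridge penalties are not a general cure [8]. Averagers are always stable [6], [9], but their non-negative weights cannot exploit more than two derivatives.

Methods that avoid completeness change the estimator. The tournament of [10] enumerates a function class, assumes bounded transition densities and has an $n^{-1/4}$ rate. Chen and Qi [11] obtain minimax rates for evaluating a fixed policy by two-stage least squares. Van der Laan and Kallus [12] reweight the regression by occupancy ratios, for policy evaluation and for local convergence in soft control.

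We keep the regression step of [1] as it is, with a Sobolev kernel, and draw its coefficient at random from a geometric grid. Under the density assumptions of Section II, this gives the minimax rate for a Hölder $Q^*$ (Corollary 3). Rewards and transitions may be discontinuous, the same batch is used in all iterations, and nothing is truncated. To our knowledge no such guarantee was known for this algorithm.

The reason is that instability is a resonance. A high-order smoother overshoots on patterns whose scale matches its bandwidth, and the dynamics can feed the overshoot back. But a given error cannot have much energy at many scales at once, so at a random bandwidth the smoother acts on it almost as an averager. Theorem 4 shows that the resonance does occur for fixed, prescribed and validated coefficients. Our constants are very large when the discount factor is near one, so the positive result concerns rates rather than practical sample sizes.

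The proofs use several known ideas: equivalent kernels of smoothing splines [13], exponential weights for elliptic operators [14], and square functions that compare smooth averages with dyadic martingales [15]. Contraction of Bellman operators in $L^p$ for large $p$ is used in [16]. Amplification of approximation errors by maximization was pointed out in [17].

## II. BACKGROUND AND NOTATION

We consider a discounted Markov decision process (MDP) with state space $\mathcal X=[0,1]^d$, a finite action set $\mathcal A$, transition kernel $P$, rewards in $[-1,1]$ with mean $r$, and discount factor $\gamma\in(0,1)$. We also allow the *periodic case*, in which $\mathcal X$ is the torus and distances and smoothness refer to the torus. The Bellman operator is
$$(TQ)(x,a)=r(x,a)+\gamma\int\max_{a'}Q(y,a')\,P(dy|x,a).$$
Its fixed point is $Q^*$, and $V^*=\max_aQ^*(\cdot,a)$. The value of a policy $\pi$ is $V^\pi$. Densities and $L^p$ norms refer to Lebesgue measure on $\mathcal X$ and counting measure on $\mathcal A$. For $y\in\mathbb R^n$ we put $\|y\|_p^p=n^{-1}\sum_i|y_i|^p$.

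The data are $n$ i.i.d. transitions $(X_i,A_i,R_i,X_i')$ with $(X_i,A_i)\sim\nu$. Let $b\ge1$.

**Assumption A1** The density of $\nu$ lies between $1/b$ and $b$.

**Assumption A2** The marginal law of $X_1'$ has a density bounded by $b$.

A1 implies $|\mathcal A|\le b$. A2 is a one-step coverage condition. It allows deterministic dynamics, such as piecewise bi-Lipschitz maps with finitely many pieces.

Fix an integer $m>d/2$. Let $\mathcal H$ be the Sobolev space on $\mathcal X$ with
$$\|f\|_{\mathcal H}^2=\int f^2+\sum_{|\alpha|=m}\int(\partial^\alpha f)^2 .$$
It is a reproducing kernel Hilbert space.

Let $\mathcal D_j$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-j}$, and write $|D|$ for volume. A measure $\mu$ is *regular at level $j$* if $|D|/(2b)\le\mu(D)\le2b|D|$ for all $D\in\mathcal D_j$. It is then regular at all lower levels. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d,m,b$ and may change from line to line.

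## III. ALGORITHM

Write $V_k=\max_aQ_k(\cdot,a)$. As in [1], the next iterate is
$$Q_{k+1}=\arg\min_Q\ \frac1n\sum_{i=1}^n\big[R_i+\gamma V_k(X_i')-Q(X_i,A_i)\big]^2+\lambda_k\sum_a\|Q(\cdot,a)\|_{\mathcal H}^2. \tag{1}$$
Fig. 1 shows how we choose $\lambda_k$.

```
RandomizedFittedQ(data, K, ℓ, J)
// K: iterations;  ℓ: finest level;  J ≤ ℓ: number of levels
Q_0 ← 0
for k = 0 to K−1 do
    draw j_k uniformly from {ℓ−J+1, ..., ℓ}, independently
    Q_{k+1} ← solution of (1) with λ_k = 4^(−m j_k)
end for
return Q_K
```
*Fig. 1. Fitted Q-iteration with a random coefficient.*

Problem (1) splits into one regression per action. Let $\mu_a=n^{-1}\sum_{i:A_i=a}\delta_{X_i}$. For a finite measure $\mu$ and $\lambda>0$, define the *equivalent kernel* $G(x,\cdot)\in\mathcal H$ by
$$\int G(x,z)f(z)\,\mu(dz)+\lambda\langle G(x,\cdot),f\rangle_{\mathcal H}=f(x)\qquad\text{for all }f\in\mathcal H. \tag{2}$$
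It is symmetric. By the normal equations, the fit to labels $y\in\mathbb R^n$ at $(x,a)$ is $n^{-1}\sum_{i:A_i=a}G(x,X_i)y_i$, where $G$ is built from $\mu_a$. We write $S_jy$ for this fit when $\lambda=4^{-mj}$.

**Lemma 1:** There are $j_*\in\mathbb N$ and $\theta>0$, depending only on $d,m,b$, with the following property. Let $h=2^{-j}$ with $j\ge0$, let $h^{2m}\le\lambda<(2h)^{2m}$, and let $\mu$ be regular at level $j+j_*$. Put $\omega(x,z)=h^{-d}e^{-\theta|x-z|/h}$. Then:

(i) $|G(x,z)|\le C\omega(x,z)$.

(ii) $|G(x,z)-G(x,z')|\le C(|z-z'|/h)^{1/2}\,\omega(x,z)$ when $z,z'$ lie in the same cube of $\mathcal D_j$. If $d=1$ and $m\ge2$, the exponent $1/2$ can be replaced by $1$.

(iii) $|f(x)-\int G(x,z)f(z)\,\mu(dz)|\le Ch^m\|f\|_{C^m}$ for all $f\in C^m$.

The proof is in the Appendix. By regularity, $\int\omega(x,z)\,\mu(dz)\le C$, and the same holds with $\theta/3$ in place of $\theta$. So the fit is bounded in supremum norm. The bound may exceed $1/\gamma$, which is why it does not give stability.

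## IV. ERROR PROPAGATION

Call the batch *regular* if every $\mu_a$ is regular at level $\ell+j_*$, and each $D\in\mathcal D_\ell$ contains at most $2bn|D|$ of the next states. Under A1 and A2, Chernoff's bound gives
$$\mathbb P(\text{the batch is not regular})\le C2^{\ell d}\exp(-cn2^{-\ell d}). \tag{3}$$
We measure errors in the norm
$$[f]_p=\Big(\sum_a\sum_{D\in\mathcal D_\ell}|D|\sup_{x\in D}|f(x,a)|^p\Big)^{1/p}\ \ge\ \|f\|_p .$$
The local suprema are what allow the batch to be reused.

Let $\Pi_jy(x,a)$ be the average of the $y_i$ with $A_i=a$ and $X_i$ in the same cube of $\mathcal D_j$ as $x$. The next lemma says that, for any given labels, $S_j$ is close to this averager at most levels.

**Lemma 2:** There is $C_0=C_0(d,m,b)\ge1$ such that for every regular batch, every $y\in\mathbb R^n$ and every $p\ge2$,
$$\sum_{j=0}^{\ell}[S_jy-\Pi_jy]_p^p\le C_0^p\,\|y\|_p^p .$$

*Proof:* Both sides are sums over actions, so we fix an action and keep only its samples. We identify a function with its values at these samples when applying $S_j$ or $\Pi_j$. Put
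$$y^0=\Pi_0y,\qquad y^l=\Pi_ly-\Pi_{l-1}y\quad(1\le l\le\ell),\qquad y^{\ell+1}=y-\Pi_\ell y .$$
These vectors are orthogonal and sum to $y$. We claim that, with the vector norm on the right,
$$[(S_j-\Pi_j)y^l]_2\le C2^{-|j-l|/2}\|y^l\|_2. \tag{4}$$
Let $h=2^{-j}$.

Suppose first that $l>j$. Then $y^l$ sums to zero over each cube of $\mathcal D_{l-1}$, so $\Pi_jy^l=0$. On each such cube we may subtract a constant from $G(x,\cdot)$. Lemma 1(ii) and the Cauchy–Schwarz inequality give
$$|S_jy^l(x)|^2\le C2^{j-l}\,\frac1n\sum_i\omega(x,X_i)(y_i^l)^2 .$$
Since $\sum_{D\in\mathcal D_\ell}|D|\sup_{x\in D}\omega(x,z)\le C$, this proves (4).

Now suppose that $l\le j$. Then $y^l$ has a constant value $y^l(F)$ on each $F\in\mathcal D_l$, and $\Pi_jy^l=y^l$. For $x\in F$,
$$(S_j-\Pi_j)y^l(x)=y^l(F)\big(S_j1(x)-1\big)+\int_{z\notin F}G(x,z)\big(y^l(z)-y^l(F)\big)\,\mu_a(dz).$$
Put $u_F=\max_{F'\in\mathcal D_l}|y^l(F')|\exp(-\theta2^l\operatorname{dist}(F,F')/3)$. Then $\sum_Fu_F^2\le C\sum_Fy^l(F)^2$.

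If $z\in F'\ne F$, then $|x-z|/h$ is at least $\operatorname{dist}(x,\partial F)/h$ and at least $2^l\operatorname{dist}(F,F')$. Split the exponent in $\omega$ into three equal parts. Parts (i) and (iii) of Lemma 1 give
$$|(S_j-\Pi_j)y^l(x)|\le C\big(h^m+e^{-\theta\operatorname{dist}(x,\partial F)/(3h)}\big)u_F .$$
The exponential is concentrated in a boundary layer of width $h$. Hence the cubes $D\subset F$ contribute at most $C|F|2^{l-j}u_F^2$ to the squared norm. Summing over $F$ and using $|F|\le2b\mu_a(F)$ proves (4).

By (4), Young's convolution inequality and orthogonality, the lemma holds for $p=2$. By Lemma 1(i), $\|(S_j-\Pi_j)y\|_\infty\le C\|y\|_\infty$ for every $j$.

Choose any points $x_{j,D}\in D$, and consider the linear map $y\mapsto((S_j-\Pi_j)y(x_{j,D}))_{j,D}$, where the index $(j,D)$ has weight $|D|$. It is bounded on $L^2$ and on $L^\infty$, uniformly in the points. By the Riesz–Thorin theorem it is bounded on $L^p$, uniformly in $p$ and in the points. Taking the supremum over the points completes the proof. ∎

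From now on we set
$$p=\frac{3\log(4b^2)}{1-\gamma},\qquad J=\Big\lceil\Big(\frac{3C_0}{1-\gamma}\Big)^p\Big\rceil. \tag{5}$$
Neither depends on $n$. We have $p>2$, and both $(4b^2)^{1/p}$ and $1+C_0J^{-1/p}$ are at most $\gamma^{-1/3}$.

Define the *ideal labels* $Y_i^*=R_i+\gamma V^*(X_i')$. Their regression function is $Q^*$. The following theorem bounds the error of the algorithm by the error that supervised regression would make if it were given these labels.

**Theorem 1 ($L^p$-bound):** Fix a regular batch and run Fig. 1 with $J$ as in (5). For every $K$,
$$\big(\mathbb E\,[Q_K-Q^*]_p^p\big)^{1/p}\le\gamma^{K/3}[Q^*]_p+\frac1{1-\gamma^{1/3}}\max_{\ell-J<j\le\ell}[S_jY^*-Q^*]_p ,$$
where the expectation is over the coefficients only. Moreover, under A1 and A2, a policy $\pi$ that is greedy with respect to a bounded $Q$ satisfies
$$\|V^*-V^\pi\|_p\le\frac{2}{1-\gamma^{1/3}}\|Q-Q^*\|_p. \tag{6}$$

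*Proof:* Let $e_k=Q_k-Q^*$ and $u_i=\gamma(V_k-V^*)(X_i')$. By linearity,
$$e_{k+1}=(S_{j_k}Y^*-Q^*)+S_{j_k}u .$$
We have $|u_i|\le\gamma\max_a|e_k(X_i',a)|$. The bound on the number of next states per cube therefore gives $\|u\|_p\le\gamma(2b)^{1/p}[e_k]_p$. Jensen's inequality and regularity give $[\Pi_ju]_p\le(2b)^{1/p}\|u\|_p$.

The vector $u$ is determined before $j_k$ is drawn. Conditionally on the past, Minkowski's inequality and Lemma 2 give
$$\big(\mathbb E_{j_k}[S_{j_k}u]_p^p\big)^{1/p}\le\big((2b)^{1/p}+C_0J^{-1/p}\big)\|u\|_p\le\gamma(4b^2)^{1/p}(1+C_0J^{-1/p})[e_k]_p\le\gamma^{1/3}[e_k]_p .$$
Take $p$-th moments over the past, apply Minkowski's inequality to $e_{k+1}$, and sum the geometric series. This proves the first claim.

For $f\ge0$, A1 and A2 give $\int P^\pi f\le b\,\mathbb Ef(X_1')\le b^2\int f$. By Jensen's inequality, $\gamma P^\pi$ has norm at most $\gamma b^{2/p}\le\gamma^{1/3}$ on $L^p$. Finally, $V^*-V^\pi=\sum_{t\ge0}(\gamma P^\pi)^t\Delta$, where
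$$0\le\Delta(x)=V^*(x)-Q^*(x,\pi(x))\le2\max_a|Q-Q^*|(x,a).$$
This proves (6). ∎

## V. $L^p$-BOUND FOR REGULARIZED KERNEL-BASED REGRESSION

It remains to bound the error of regression on the ideal labels. This is the only place where smoothness is used. In this section constants may also depend on $\beta$.

**Assumption A3** For some $0<\beta\le m$, each $Q^*(\cdot,a)$ has Hölder norm $\|Q^*(\cdot,a)\|_{C^\beta}\le B$.

**Theorem 2:** Assume A1 and A3. Condition on pairs $(X_i,A_i)$ for which every $\mu_a$ is regular at level $\ell+j_*$. Then for $0\le j\le\ell$,
$$\big(\mathbb E\,[S_jY^*-Q^*]_p^p\big)^{1/p}\le C\Big(B2^{-j\beta}+\frac{\sqrt p}{1-\gamma}\sqrt{2^{jd}/n}\Big).$$

*Proof:* Fix an action, and let $f=Q^*(\cdot,a)$ and $h=2^{-j}$. Extend $f$ to $\mathbb R^d$ and convolve it at scale $h$ with a smooth compactly supported kernel of order $m$. This gives $f_h$ with $\|f-f_h\|_\infty\le CBh^\beta$ and $\|f_h\|_{C^m}\le CBh^{\beta-m}$. Apply Lemma 1(i) to $f-f_h$ and Lemma 1(iii) to $f_h$. We get $\|S_jf-f\|_\infty\le CBh^\beta$.

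The variables $\xi_i=Y_i^*-Q^*(X_i,A_i)$ are conditionally independent, centered and bounded by $2/(1-\gamma)$. Also $\int\omega(x,z)^2\mu_a(dz)\le Ch^{-d}$. By Hoeffding's inequality and Lemma 1(i), $S_j\xi(x)$ is sub-Gaussian with parameter
$$\sigma=C(1-\gamma)^{-1}(nh^d)^{-1/2}.$$
By Lemma 1(ii) and the symmetry of $G$, its increments within a cube of $\mathcal D_j$ are sub-Gaussian with parameter $\sigma(|x-x'|/h)^{1/2}$. The entropy integral of the cube in this metric is at most $C\sigma$. Dudley's inequality [18, Thm. 8.1.6] therefore gives $(\mathbb E\sup_D|S_j\xi|^p)^{1/p}\le C\sigma\sqrt p$ for each $D\in\mathcal D_\ell$. Summing over cubes and actions completes the proof. ∎

**Corollary 3 (Optimal rate):** Assume A1–A3. Run Fig. 1 with $J$ as in (5), with $\ell=\lceil\log_2(n)/(2\beta+d)\rceil$, and with any $K\ge2\log(n)/(1-\gamma)$. Let $\pi_K$ be greedy with respect to $Q_K$. For $n\ge n_0$ and $\delta\in(0,1)$, with probability at least $1-\delta-1/n$,
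$$\|Q_K-Q^*\|_p+\|V^*-V^{\pi_K}\|_p\le C_1(1+B)\,\delta^{-1/p}\,n^{-\beta/(2\beta+d)} .$$
Here $n_0$ and $C_1$ depend only on $d,m,b,\beta,\gamma$. The same bound holds in $L^2$.

*Proof:* We have $\gamma^{K/3}\le n^{-1/2}$. In Theorem 1, bound the maximum by the sum over the $J$ levels and apply Theorem 2. For any $\ell\ge J$ this gives
$$\big(\mathbb E\,\mathbf 1_{\{\text{regular}\}}\|Q_K-Q^*\|_p^p\big)^{1/p}\le C_1(1+B)\big(2^{-\ell\beta}+\sqrt{2^{\ell d}/n}\big). \tag{7}$$
For the stated $\ell$ and large $n$, we have $\ell\ge J$ and the probability in (3) is at most $1/n$. Markov's inequality and (6) finish the proof, after enlarging $C_1$. ∎

With $s=2\beta$, this is the rate $n^{-1/(2(1+d/s))}$ sought in [1]. It cannot be improved for estimating $Q^*$. Indeed, taking $X'$ uniform and independent of everything else shows that the model contains non-parametric regression, where this rate is minimax [19].

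The smoothness need not be known, because Lepskii's method [20] applies. Run the algorithm for every $\ell\ge J$ with $2^{\ell d}\le n/\log^2n$, and call the outputs $Q^{(\ell)}$. Put $\tau_\ell=\sqrt{2^{\ell d}/n}\,\log n$. Select the smallest $\ell$ such that $\|Q^{(\ell)}-Q^{(\ell')}\|_p\le2\tau_{\ell'}$ for all $\ell'\ge\ell$.

To analyze this rule, fix $\beta$ and $B$, and let $\ell^*$ be the level in Corollary 3. By (3), (7), Markov's inequality and a union bound over $O(\log n)$ levels, with probability $1-O(1/\log n)$ every $\ell'\ge\ell^*$ has error at most $\tau_{\ell'}$. The selected level is then at most $\ell^*$. Its error is at most $3\tau_{\ell^*}=O(n^{-\beta/(2\beta+d)}\log n)$, and (6) bounds the policy loss.

## VI. RESONANCE PROBLEM

We now show that the usual choices of the coefficient can fail under the assumptions of Corollary 3. In this section $\mathcal X$ is the circle, $m\ge2$, $\mathcal A=\{1,2\}$, $\nu$ is uniform and $Q_0=0$. Fix any $\kappa\in(0,1/20]$ and put
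$$\Lambda_n=[n^{-2m/3},\,n^{-2m\kappa}],\qquad\eta=n^{-\kappa}.$$
Fix a $C^\infty$ function $v:\mathcal X\to[-1,0]$ that equals $-1$ on $[0,1/2]$ and $0$ on $[0.7,0.8]$. Call an MDP *admissible* if $Q^*(x,a)=v(x)$ and A1 and A2 hold with a constant $b=b(m)$, fixed in the proof.

By *hold-out validation* we mean the following rule. In each iteration, solve (1) for every coefficient in a finite grid. Keep the solution with the smallest squared error against the targets $R+\gamma V_k(X')$ on a second, independent batch of size $n$.

**Theorem 4:** Let $0.95\le\gamma<1$. There are $c>0$, $\varrho>1$ and $n_0$, depending only on $m,\gamma,\kappa$, such that for $n\ge n_0$ the following holds. In each case below there is an admissible MDP on which, with probability at least $1-1/n$, the iterates (1) satisfy
$$\|Q_k-Q^*\|_1\ge c\varrho^k. \tag{8}$$

(a) *Fixed or validated coefficient.* A grid in $(0,1]$ is given, with smallest element $\lambda_{\min}\in\Lambda_n$ and all other elements, if any, at least $2\lambda_{\min}$. Under hold-out validation, (8) holds for all $k$.

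(b) *Prescribed schedule.* Coefficients $\lambda_0,\dots,\lambda_{K-1}\in\Lambda_n$ are given, with $1\le K\le n^{\kappa/2}$. Then (8) holds for $k=K$.

(c) *Any rule in a narrow range.* Let $\gamma\ge\gamma_0$, and let an interval $[\lambda,\lambda']\subset\Lambda_n$ be given with $\log(\lambda'/\lambda)\le e^{c_1/(1-\gamma)}$. Here $\gamma_0<1$ and $c_1>0$ depend only on $m$. Then (8) holds simultaneously for all $k$ and all sequences of coefficients in the interval.

If $\kappa<1/(2m+1)$, part (a) applies to the grid of Corollary 3 with $\beta=m$. So on the same MDP and the same grid, validation diverges while a uniformly random choice achieves the optimal rate.

*Proof:* Constants may depend on $m,\gamma,\kappa$, and $n$ is large.

*Step 1: an overshooting pattern.* For a function $q$ on the circle, let $q^{(t)}$ have Fourier coefficients $\hat q(j)/(1+tj^{2m})$. If $q$ is the indicator of $[-1/4,1/4]$, then $q^{(t)}(0)-1/2$ is an alternating series with decreasing terms. Since $m\ge2$,
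$$q^{(1/20)}(0)\ge\frac12+\frac2\pi\Big(\frac{20}{21}-\frac{20}{303}\Big)>1.06 .$$
The multiplier is summable, so this inequality survives small $L^1$ changes of $q$ and small changes of the point. We can therefore fix a smooth $q$ with values in $[0,1]$ and $\hat q(1)\ne0$, and a number $a_0\in(0,1/4)$, such that the *gain*
$$g(t)=\frac1{2a_0}\int_{-a_0}^{a_0}q^{(t)}(x)\,dx$$
exceeds $1.06$ somewhere.

The function $g$ is continuous on $[0,\infty]$ and smooth in the interior, and its endpoint values lie in $[0,1]$. Replacing $q$ by $1-q$ replaces $g$ by $1-g$. Doing so if necessary, we may assume that
$$g_*:=\max_t|g(t)|=g(t_*)>1.06\quad\text{for some }t_*\in(0,\infty).$$
In particular $\gamma g_*>1$.

*Step 2: networks.* Divide $[0,1/2]$ into $L\le n^{\kappa/2}$ equal arcs, called *nodes*. For a node $u$, let $\chi_u$ be a rescaled copy of a fixed smooth $[0,1]$-valued cutoff, supported on the arc and equal to $1$ on its middle half. Each node has a function $q_u$, a probability measure $\rho_u$ and a gain $g_u$. There are two kinds of node.

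- A *plain node* has $q_u=\chi_u$ and $g_u\equiv1$. Its measure $\rho_u$ is uniform on the middle quarter of the arc.
- A *resonator tuned to* $\lambda^\circ\in\Lambda_n$ has $q_u(x)=\chi_u(x)q(Nx)$, where $N$ is the integer nearest to $(t_*/(2\lambda^\circ))^{1/(2m)}/(2\pi)$. Its measure $\rho_u$ is uniform on those intervals $[(i-a_0)/N,(i+a_0)/N]$, $i\in\mathbb Z$, that lie in the middle quarter. Its gain is $g_u(\lambda)=g(2\lambda(2\pi N)^{2m})$.

For a resonator, $cn^\kappa\le N\le Cn^{1/3}$ and $g_u(\lambda^\circ)=g_*+O(\eta)$.

Each node has successor nodes $s(u,1)$ and $s(u,2)$, which coincide if $u$ is a resonator. Each node has at most two predecessors. Let $\rho_0$ be uniform on $[0.7,0.8]$. Define the transitions and the deterministic rewards by
$$P(\cdot|x,a)=\rho_0+\sum_uq_u(x)\big(\rho_{s(u,a)}-\rho_0\big),\qquad r=v-\gamma Pv .$$
Then $|r|\le1$ and $Q^*=v$. The density of $\rho_u$ is at most $8L/a_0$, and the next state is drawn from $\rho_u$ with probability at most $1/L$. So the MDP is admissible with $b=10+8/a_0$.

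*Step 3: sampling error.* Partition the circle into dyadic intervals of length $\zeta\in[n^{-2/5},2n^{-2/5})$. Let $\mathsf P_n$ and $\mathsf P$ be the empirical and true laws of $(X,A,X')$. For an interval $D$ and an action $a$, the sum
$$\sum_{D'}\big|(\mathsf P_n-\mathsf P)(D\times\{a\}\times D')\big|$$
has mean at most $n^{-1/2}$, by the Cauchy–Schwarz inequality. It changes by at most $2/n$ when one sample changes. Since $\eta\zeta\ge n^{-9/20}$, McDiarmid's inequality shows that, with probability at least $1-1/n$, all these sums are at most $\eta\zeta$ for both batches.

The rest of the proof is deterministic on this event. On it, Lemma 1 applies to each $\mu_a$ for all $\lambda\in[n^{-2m/3},1]$.

Put $|\psi|_*=\|\psi\|_\infty+n^{-1/3}\operatorname{Lip}(\psi)$. We have $\zeta n^{1/3}\le2\eta$. Approximating $\psi(x,x')$ by a constant on each $D\times D'$ therefore gives
$$\big|(\mathsf P_n-\mathsf P)\big(\mathbf 1_{\{X\in D,A=a\}}\psi\big)\big|\le C\eta\zeta\,\big|\psi|_{D\times\mathcal X}\big|_* . \tag{9}$$

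Let $\bar S_\lambda$ be the population smoother, for which $\mu$ is one half of Lebesgue measure. It multiplies the $j$-th Fourier coefficient by $(1+2\lambda+2\lambda(2\pi j)^{2m})^{-1}$, and it also satisfies Lemma 1. Let $Q^\lambda$ solve (1) with coefficient $\lambda$, and put $F=\bar S_\lambda TQ_k(\cdot,a)$. Use (2) with $f=F$, and test the normal equations of $F$ with $G(x,\cdot)$. This gives
$$Q^\lambda(x,a)-F(x)=(\mathsf P_n-\mathsf P)\Big(\mathbf 1_{\{A=a\}}\,G(x,X)\big(r(X,a)+\gamma V_k(X')-F(X)\big)\Big).$$

Let $U_k=1+\max_{i\le k}\|Q_i\|_\infty$. By construction $|r|_*\le C$. By Lemma 1(i), (ii) and symmetry, $|V_k|_*$, $|F|_*$ and $|Q^\lambda|_*$ are at most $CU_k$. On $D$, we have $|G(x,\cdot)|_*\le C\sup_D\omega(x,\cdot)$. Summing (9) over $D$ gives
$$\|Q^\lambda-\bar S_\lambda TQ_k\|_\infty\le C\eta U_k\qquad\text{for all }\lambda\in[n^{-2m/3},1]. \tag{10}$$

*Step 4: a recursion on the nodes.* Put
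$$z_k=\int(V_k-v)\,d\rho_0,\qquad w_k(u)=\int(V_k-v)\,d\rho_u-z_k .$$
Then $z_0=0$, $w_0\equiv1$, and
$$TQ_k(x,a)=v(x)+\gamma z_k+\gamma\sum_uq_u(x)\,w_k(s(u,a)). \tag{11}$$

Let $\lambda_k\in\Lambda_n$ and apply $\bar S_{\lambda_k}$ to (11). By Lemma 1(iii), it changes $v+\gamma z_k$ by $O(\eta U_k)$. Within distance $1/(16L)$ of the support of $\rho_u$, the sum in (11) equals $w_k(s(u,a))$ for a plain node and $q(Nx)w_k(s(u,a))$ for a resonator. Within that distance of the support of $\rho_0$, it vanishes. By Lemma 1(i), more distant points have total weight $O(\exp(-cn^{\kappa/2}))$.

Finally, $\bar S_\lambda$ maps $q(Nx)$ to $q^{(t)}(Nx)+O(\lambda)$, where $t=2\lambda(2\pi N)^{2m}$. Use (10), maximize over $a$ and integrate. We obtain $z_{k+1}=\gamma z_k+O(\eta U_k)$ and
$$w_{k+1}(u)=\gamma g_u(\lambda_k)\max_aw_k(s(u,a))+O(\eta U_k). \tag{12}$$

Let $W_k=\max_{i\le k}\max_u|w_i(u)|\ge1$. The recursion for $z$ gives $|z_i|\le C\eta U_k$ for $i\le k$. Then (10) and (11) give $U_k\le C(W_k+\eta U_k)$, so $U_k\le CW_k$. The error in (12) is thus $O(\eta W_k)$. The density bounds on $\rho_u$ and $\rho_0$ also give
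$$\|Q_k-Q^*\|_1\ge\frac cL\max_u|w_k(u)|. \tag{13}$$

*Step 5: case (a).* Take a single resonator, tuned to $\lambda_{\min}$, that is its own successor. Suppose that $\lambda_{\min}$ was selected in all iterations before $k$. By (12), $w_{i+1}\ge(\gamma g_*-C\eta)w_i$ for $i<k$, so $W_k=w_k\ge\varrho^k$.

Put $f=TQ_k(\cdot,1)=TQ_k(\cdot,2)$. By (9) for the validation batch and by (10), the validation loss of $Q^\lambda$ equals
$$\|f-\bar S_\lambda f\|_2^2+O(\eta w_k^2)$$
plus a term that does not depend on $\lambda$. By Parseval's identity,
$$\|f-\bar S_\lambda f\|_2^2=\sum_j|\hat f(j)|^2\Big(\frac{t_j}{1+t_j}\Big)^2,\qquad t_j=2\lambda\big(1+(2\pi j)^{2m}\big).$$
Every term is non-decreasing in $\lambda$.

As $n\to\infty$, the $N$-th Fourier coefficient of $\chi_u(x)q(Nx)$ tends to $\hat q(1)\int\chi_u\ne0$, and $\hat v(N)\to0$. So $|\hat f(N)|\ge cw_k$ by (11). At $\lambda_{\min}$ we have $t_N\to t_*$. Hence any $\lambda\ge2\lambda_{\min}$ increases the sum by at least $cw_k^2$, and validation selects $\lambda_{\min}$ again. Induction and (13) prove (a).

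*Step 6: case (b).* Take resonators $1,\dots,K$, with node $u$ tuned to $\lambda_{u-1}$. The successor of $u$ is $u-1$, with indices taken modulo $K$. By (12), $W_{k+1}\le(\gamma g_*+C\eta)W_k$. Since $\eta K\to0$, we have $W_k\le2(\gamma g_*)^k$ for $k\le K$. Then (12) gives
$$w_{k+1}(k+1)=\gamma g_*w_k(k)+O\big(\eta(\gamma g_*)^k\big),$$
so $w_K(K)\ge(\gamma g_*)^K/2$. Now (13), with $L=K$, proves (b) for any $\varrho\in(1,\gamma g_*)$.

*Step 7: case (c).* Let $\tau$ be the largest integer with $\gamma^{2\tau}\ge0.99$. For $\gamma$ near one, $\tau$ is of order $1/(1-\gamma)$. Take a binary tree of depth $\tau$ in which the action selects the child. Join its leaves back to the root through a mirror image of the tree, in which actions have no effect. Every circuit from the root has length $2\tau$ and visits one leaf. The number of nodes depends only on $\gamma$.

We have $g>1.05$ near $t_*$. So $C(m)(1+\log(\lambda'/\lambda))$ resonators suffice to make $\max_ug_u\ge1.05$ throughout $[\lambda,\lambda']$. For suitable $c_1$ and $\gamma_0$ this number is less than $2^\tau$. Place these resonators at leaves. All other nodes, including at least one leaf, are plain.

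Let $x_k=w_k(\text{root})$ and $\Xi_k=\max_{i\le k}|x_i|$. From any node, all paths reach the root after the same number of steps, fewer than $2\tau$. Unrolling (12) to the root, or to time zero, gives $W_k\le C\Xi_k$. Unrolling a full circuit gives
$$x_{k+2\tau}=\gamma^{2\tau}\max_{\text{leaves }u}\big(g_u(\lambda_{k+\tau-1})\,x_k\big)+O(\eta\,\Xi_{k+2\tau}).$$

The path through a plain leaf shows that $x_k>0$ for $k<2\tau$, and that $x_{k+2\tau}\ge\gamma^{2\tau}x_k-C\eta\,\Xi_{k+2\tau}$ for all $k$. Hence $x_k\ge-C\eta\,\Xi_k$ for all $k$, so $\Xi_k$ is attained at a positive $x_i$. For this $i$, the best resonator gives $x_{i+2\tau}\ge1.03\,x_i-C\eta\,\Xi_{k+2\tau}$. Therefore
$$\Xi_{k+2\tau}\ge1.02\,\Xi_k .$$

In particular, $\Xi_{k+2\tau}$ is attained at a time in $(k,k+2\tau]$. Unrolling (12) from that time back to $k$ gives $\Xi_{k+2\tau}\le C\max_u|w_k(u)|+C\eta\,\Xi_{k+2\tau}$. So $\max_u|w_k(u)|\ge c\,(1.02)^{k/(2\tau)}$, and (13) proves (c). ∎

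The example in (a) also separates the two norms mentioned in the Introduction. Its transition densities are bounded by a constant, and $TQ$ is smooth for every bounded $Q$. Since $\|T^kQ_0-v\|_\infty\le1$, formula (11) applied to the exact iterates gives $\|T^kQ_0(\cdot,a)\|_{\mathcal H}\le CN^m$. Multiplying the rewards by $N^{-m}$ multiplies all exact and computed iterates by $N^{-m}$. The exact iterates then stay in a ball of $\mathcal H$ whose radius does not depend on $n$ or $k$, while $\|TQ_k(\cdot,a)\|_{\mathcal H}\to\infty$.

## VII. DISCUSSION

Under A1 and A2, smoothness of $Q^*$ is enough for Sobolev-penalized fitted Q-iteration to attain the regression rate, provided that its coefficient is randomized. Fitting each Bellman target as accurately as possible can be the wrong goal: in Theorem 4(a), validation keeps selecting the coefficient at which the error resonates.

The price of randomization is a wide range of coefficients. By (5), as $\gamma\to1$ it suffices that
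$$\log\log(\lambda_{\max}/\lambda_{\min})\ \text{ be of order }\ \frac1{1-\gamma}\log\frac1{1-\gamma}.$$
Theorem 4(c) shows that, for $m\ge2$ and ranges inside $\Lambda_n$, order $1/(1-\gamma)$ is necessary for every rule. Accordingly, the constants we obtain in Corollary 3 are doubly exponential in the horizon.

The examples of Section VI depend on $n$, concern the value error rather than the policy loss, and do not cover coefficients below $n^{-2m/3}$. Our results do not cover the Gaussian kernel used in the experiments of [1].

## APPENDIX: PROOF OF LEMMA 1

For $D\in\mathcal D_j$ define the local energy
$$E_D(f)=\int_Df^2\,d\mu+\lambda\int_D\Big(f^2+\sum_{|\alpha|=m}(\partial^\alpha f)^2\Big).$$
We first show that, for a suitable $j_*$,
$$h^d\sup_Df^2+h^d\sup_{z\ne z'\in D}\frac{|f(z)-f(z')|^2}{|z-z'|/h}+\sum_{|\alpha|\le m}h^{2|\alpha|}\int_D(\partial^\alpha f)^2\le CE_D(f). \tag{14}$$

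Rescale $D$ to the unit cube and $\mu$ to $h^{-d}\mu$. Since $m-d/2\ge1/2$, the Sobolev embedding $H^m\subset C^{0,1/2}$ bounds the rescaled left side by $C\|f\|_{H^m}^2$. By the Bramble–Hilbert lemma [21], $f=f_0+f_1$, where $f_0$ is a polynomial of degree less than $m$ and $\|f_1\|_{H^m}^2\le C\sum_{|\alpha|=m}\int(\partial^\alpha f)^2$.

All norms on these polynomials are equivalent, so $\operatorname{Lip}(f_0)\le C\sup|f_0|$. If $j_*$ is large enough, it follows that $|f_0|\ge\frac12\sup|f_0|$ on some dyadic subcube of side $2^{-j_*}$. By regularity,
$$\|f_0\|_{H^m}^2\le C\int f_0^2\,d\mu\le C\Big(\int f^2\,d\mu+\|f_1\|_{H^m}^2\Big).$$
This proves (14). If $d=1$ and $m\ge2$, then $H^m\subset C^1$, so the denominator in (14) may be squared.

Next fix $x$ and $z_0$, and let $f=G(x,\cdot)$. For $\theta\in(0,1]$ define the weight
$$\phi(z)=\exp\Big(-\theta\sqrt{1+|z-z_0|^2/h^2}\Big).$$
In the periodic case, replace $|z-z_0|^2$ by $\sum_i\sin^2(\pi(z-z_0)_i)$. In both cases $\phi(z)\le e^{-\theta|z-z_0|/h}$, and
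$$|\partial^\alpha(\phi^2)|\le C\theta h^{-|\alpha|}\phi^2\qquad(1\le|\alpha|\le m).$$
On each $D\in\mathcal D_j$, the weight is within a constant factor of $\phi_D=\sup_D\phi$, uniformly in $\theta$. Put $\Sigma=\sum_D\phi_D^2E_D(f)$.

Test (2) with $\phi^2f$ and expand by Leibniz's rule. The terms in which no derivative falls on $\phi^2$ sum to at least $c\Sigma$. By the Cauchy–Schwarz inequality and (14), the other terms sum to at most $C\theta\Sigma$ in absolute value. Fix $\theta$ small enough to absorb them. Using (14) once more,
$$c\Sigma\le\phi(x)^2f(x)\le C\phi(x)h^{-d/2}\Sigma^{1/2}.$$
So $\Sigma^{1/2}\le Ch^{-d/2}\phi(x)$. The cube $D$ containing $z_0$ has $\phi_D\ge e^{-1}$, and hence
$$E_D(G(x,\cdot))^{1/2}\le Ch^{d/2}\omega(x,z_0).$$
Together with (14), this proves (i) and (ii).

For (iii), let $f$ now be any function in $C^m$, and pick a point $z_D$ in each cube. By (2), the quantity to be bounded equals
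$$\lambda\,|\langle G(x,\cdot),f\rangle_{\mathcal H}|\le C\sum_DE_D(G(x,\cdot))^{1/2}\lambda^{1/2}h^{d/2}\|f\|_{C^m}\le Ch^m\|f\|_{C^m}\sum_Dh^d\omega(x,z_D).$$
The last sum is at most $C$. ∎
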